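# Routing along the moats: A Randomized 3.42-Approximation for Multicommodity Rent-or-Buy

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of *multicommodity rent-or-buy* (MROB) consists of an undirected graph with edge costs, pairs of terminals with demands, and a number $M$. Every demand must be routed between its two terminals. An edge can be rented at its cost per unit of flow, or bought for unlimited use at $M$ times its cost.

Becchetti, Könemann, Leonardi and Pál [4] approximated MROB within a factor of 6.828, and Fleischer, Könemann, Leonardi and Schäfer [7] reduced the factor to 5. Both algorithms buy a Steiner forest for a random sample of the pairs and rent everything else.

We give a randomized polynomial-time algorithm whose expected cost is at most 3.42 times the optimum. It also starts from a sample, but lets the unsampled demands influence which edges are bought. The main tool is a routing lemma for the primal-dual Steiner forest algorithm: one payment of twice the dual value, at the buying price, allows all demands to share the moats.

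## 1 Introduction

An instance of the *multicommodity rent-or-buy problem* (MROB) has an undirected graph $G=(V,E)$ with costs $c_e\ge 0$, terminal pairs $(s_1,t_1),\dots,(s_k,t_k)$ with demands $f_i>0$, and a parameter $M>0$. All numbers are rational, and we may assume that $G$ is connected. A solution chooses an $s_i,t_i$-path for every $i$. If edge $e$ then carries total demand $x_e$, the solution costs

$$\sum_{e\in E}c_e\min\{x_e,M\},$$

since each edge is either rented or bought, whichever is cheaper. We write $\mathtt{opt}$ for the minimum cost. Splitting a demand does not help, because every pair can use one shortest path once the bought edges are fixed.

Polylogarithmic guarantees go back to Awerbuch and Azar [3], and the first constant factor is due to Kumar, Gupta and Roughgarden [13]. Later progress came from the *sample-and-augment* method. Gupta, Kumar and Roughgarden [10] used it to obtain a factor of 3.55 when all pairs share a terminal. For that special case, the core detouring analysis of Eisenbrand et al. [6] gives 2.92, and 2.80 when combined with the Steiner tree algorithm of [5].

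Gupta, Kumar, Pál and Roughgarden [9] extended the method to arbitrary pairs. They call a Steiner forest algorithm *$\beta$-strict* if the pairs can be given cost shares that total at most the optimal forest cost and have the following property: each pair can be added to the forest computed for the other pairs at a cost of at most $\beta$ times its share. An $\alpha$-approximate, $\beta$-strict algorithm yields the ratio $\alpha+\beta$ for MROB, and they obtained 12.

Becchetti et al. [4] achieved $\alpha=2+2/(\beta-2)$, and hence the ratio $4+2\sqrt2\approx6.828$. Fleischer et al. [7] proved that the 2-approximation of Agrawal, Klein and Ravi [1] is 3-strict. The resulting factor of 5 is the best published one that we know of; see also the recent account in [14]. They also showed that this framework cannot give a ratio below 4.67 with the Steiner forest algorithms known at the time.

**Our Contribution.** We prove the following.

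**Theorem 1** *There is a randomized polynomial-time algorithm for MROB whose solution has expected cost at most $3.42\cdot\mathtt{opt}$.*

The constant in the analysis is $(13+5e^{-2})/4<3.4192$. We do not obtain it from a stricter Steiner forest algorithm. Our purchases depend on all demands, whereas those of a strict algorithm depend on the sample alone. The proof has three parts.

First, we give a routing lemma. The primal-dual algorithm jumps over moats that have stopped growing, but a real path must pay to cross them. This hidden cost is a main source of loss in [4]. We show that it need be paid for at most $M$ units of flow per moat, since a crossing used by more flow can be bought.

Second, we bound the remaining cost of a pair by twice the dual value of the moats that separate *only that pair*.

Third, we show that these moats are cheap in expectation. Such a moat either cuts the optimal routes of the sample twice, or cuts an edge used by exactly one sampled pair.

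Several ingredients come from earlier work. Sampling, the comparison of a sample with the same sample minus one pair, and a second run with scaled deactivation times are from [9, 10]; timed runs also appear in [12]. Contracting the first forest before growing again, and paying for hidden costs with the extra growth, are ideas from [4]. Moats cut twice by the optimum play a role in the recent Steiner forest algorithms [2, 11]. Our third step has the same purpose as core detouring [6]. All facts that we need are proved below.

**Organization of this paper.** Section 2 describes moat growing and proves the routing lemma. Section 3 presents the algorithm. Section 4 first derives the ratio 3.71 and then proves Theorem 1. It uses two bounds on the distance of an omitted pair, which are proved in Section 5.

## 2 Moat growing and routing

### 2.1 Runs

We use the process of [1, 8]. A *run* on $(G,c)$ evolves in continuous time $z\ge0$. Every vertex $v$ has a radius $r_v(z)$, with $r_v(0)=0$. An edge $vw$ is *tight* if $r_v(z)+r_w(z)\ge c_{vw}$. The *moats* at time $z$ are the vertex sets of the connected components formed by the tight edges.

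A rule declares some moats *active*, and a vertex is active when its moat is. Radii of active vertices grow at unit rate, and all other radii stay fixed. Any two moats, taken at any two times, are nested or disjoint.

A vertex set *cuts* an edge, or *separates* a pair, if it contains exactly one of its ends. We use two rules.

- In a *timed run* with lifetimes $\ell(v)\ge0$, a moat is active at time $z$ if it contains a vertex $v$ with $\ell(v)>z$.
- In the run $\mathtt{AKR}(R)$ for a multiset $R$ of pairs, a moat is active if it separates a pair of $R$.

The *meeting time* of a pair in $\mathtt{AKR}(R)$ is the first time its ends share a moat. Let $\mathtt{age}(v)$ be the largest meeting time of a pair with end $v$, or 0 if there is none. Then $\mathtt{AKR}(R)$ is the timed run with lifetimes $\mathtt{age}$.

The *value* $Y$ of a run is the integral over time of the number of active moats. The *load* of an edge is the integral of the number of active moats that cut it. While $v$ and $w$ are in different moats, the load accumulated by $vw$ is $r_v(z)+r_w(z)<c_{vw}$. Afterwards no moat cuts $vw$. Hence the load of $e$ is at most $c_e$. The *idle time* of $v$ is

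$$\mathtt{idle}_v(z)=z-r_v(z).$$

Timed runs are *monotone*: lowering costs and raising lifetimes can only increase the radii and coarsen the moats at each time. Indeed, if the radii of the modified run dominate at some time, then its moats are coarser and it has at least the same active vertices. Domination therefore persists until the next event in either run, and the claim follows by induction.

### 2.2 Links

We record the history of a run in an auxiliary forest. At time 0, call every singleton *live*. At a time $z>0$, call a moat live if it was active just before $z$.

Examine the edges that become tight at time $z$ one by one, in a fixed order. If the ends of an edge lie in different current sets, merge the two sets and call the edge a *merge edge*. At least one of the two sets is live, since for $z>0$ one of the two radii was growing. The union is declared live.

After all these edges have been examined, every live moat $X$ that is not active *dies*. We call $X$ a *dead moat* with *death time* $d_X=z$. The merge edges form the *merge forest*, in which every moat spans a subtree.

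Each set has a *root*, and a singleton is its own root. A merge at time $z$ creates a *link* $h$ between the two roots, with a *price* $\pi_h$ and a *weight* $\omega_h$.

- If both sets are live, the link is *free*. We put $\pi_h=0$ and $\omega_h=z$, and keep either root.
- If one set is a dead moat $X$, then $h$ is *the link of $X$*. We put $\pi_h=z-d_X$ and $\omega_h=d_X$, and keep the root of the live set.

The links inside each set form a spanning tree of it. Let $vw$ be the merge edge of $h$. The *detour* of $h$ goes from one root to $v$ along earlier links, crosses $vw$, and goes from $w$ to the other root along earlier links. We measure edges by their costs and links by their prices.

**Lemma 1** *Every run satisfies the following.*

*(a) At time $z$, the path of links from $v$ to the root of its moat has length at most $\mathtt{idle}_v(z)$.*

*(b) The detour of a link $h$ has length $\pi_h+2\omega_h$.*

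*(c) $Y=\sum_{h\text{ free}}\omega_h+\sum_X d_X$, where $X$ ranges over all dead moats.*

Proof: We claim that the path in (a) has length $z-r_v(z)$ in a live set, and length $d_X-r_v(z)$ in a dead moat $X$. Neither expression changes between events. Deaths and free links preserve the claim. When $X$ is absorbed, the paths of its vertices gain a link of price $z-d_X$, as required. This proves (a).

A merge edge $vw$ chosen at time $z$ has cost $r_v(z)+r_w(z)$. By the claim, the detour has length $2z$ for a free link, and $z+d_X$ for the link of $X$. This is (b).

The number of live sets drops by one at each free link and at each death. It is otherwise constant, and it ends at zero. Integrating gives (c). ■

Let $\mu$ denote shortest-path distance in the graph consisting of $G$ and all links of the run. By Lemma 1(a),

$$\mu(u,v)\le\mathtt{idle}_u(z)+\mathtt{idle}_v(z)\qquad\text{if $u$ and $v$ share a moat at time $z$.}\tag{1}$$

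Links are not edges of $G$, and their prices may be far below the true distances. The next lemma shows that they can all be removed at a cost independent of the demands.

**Lemma 2 (Routing lemma)** *Given a run with value $Y$ and distance $\mu$, one can compute in polynomial time an MROB solution of cost at most*

$$2MY+\sum_{i=1}^k f_i\,\mu(s_i,t_i).$$

Proof: Route every pair on a shortest path of edges and links. Charge each edge or link its length times $\min\{\text{flow},M\}$. The total is at most $\sum_i f_i\mu(s_i,t_i)$.

Now remove the links in reverse order of creation. If link $h$ currently carries flow $m$, move this flow to the detour of $h$, which uses only earlier links. Then delete any cycles from the routes. Since $x\mapsto\min\{x,M\}$ is nondecreasing and subadditive, the total rises by at most

$$(\pi_h+2\omega_h)\min\{m,M\}-\pi_h\min\{m,M\}\le 2M\omega_h.$$

In the end only edges of $G$ are used. By Lemma 1(c), $\sum_h\omega_h\le Y$. ■

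## 3 An algorithm for multicommodity rent-or-buy

We first describe the forest that is bought for the sample, and then give the complete algorithm.

### 3.1 The forest of a sample

Consider $\mathtt{AKR}(R)$, with value $Y$. *Select* all free links, and repeatedly select every link that lies on the detour of a selected link. Let $F$ be the set of merge edges of the selected links. By induction in order of creation, $F$ connects the ends of every selected link.

A dead moat is *final* if it has no link or its link is not selected. Put

$$A=\sum_X d_X,\qquad A_{\rm fin}=\sum_{X\text{ final}}d_X.$$

**Lemma 3**

*(a) $c(F)\le 2(Y-A_{\rm fin})$.*

*(b) Every vertex $v$ is connected in $F$ to the root of a final dead moat $X$ with $d_X\ge\mathtt{age}(v)$.*

*(c) Let $P$ be the path in the merge forest between the ends of a pair of $R$. No dead moat that cuts an edge of $P$ is final.*

Proof: (a) By Lemma 1(b), the merge edge of $h$ costs $2\omega_h+\pi_h$ minus the prices of the links on its detour. Every selected link of positive price lies on the detour of a selected link. Summing over the selected links therefore gives $c(F)\le2\sum_{h\text{ selected}}\omega_h$. By Lemma 1(c), this is $2(Y-A_{\rm fin})$.

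(b) A vertex that ceases to be a root does so through exactly one link. Starting at $v$, follow these links for as long as they exist and are selected. We stop at the root of a final dead moat $X$ containing $v$. Since $X$ is inactive at time $d_X$, we have $\mathtt{age}(v)\le d_X$.

(c) Suppose that a dead moat $X$ cuts an edge of $P$. As $X$ separates no pair, it cuts at least two edges of $P$. The first merge edge to leave $X$ creates the link of $X$. So some edge of $P$ cut by $X$ creates a later link $h$.

The detour of $h$ runs from a vertex of $X$ to a root outside $X$, and hence contains the link of $X$. It suffices to show that $h$ is selected. This holds if $h$ is free. Otherwise $h$ is the link of another dead moat that cuts an edge of $P$, and we conclude by downward induction on the order of the links. ■

### 3.2 The complete algorithm

Set $\lambda=(1+e^{-2})/2\approx0.5677$.

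[**Sampling Phase**] Independently for each $i$, put a Poisson number of copies of $(s_i,t_i)$, with mean $\lambda f_i/M$, into a multiset $R$.

[**Forest Phase**] Run $\mathtt{AKR}(R)$ and compute the forest $F$ of Section 3.1.

[**Extension Phase**] Let $c'$ be zero on $F$ and equal to $c$ elsewhere. Perform the timed run on $(G,c')$ with lifetimes $2\cdot\mathtt{age}(v)$. We call this run $\mathtt{EXT}(R)$ and denote its distance function by $\mu_R$.

[**Routing Phase**] Apply Lemma 2 to $\mathtt{EXT}(R)$, with costs $c'$ and with all $k$ demands. Output the resulting paths.

From now on $Y$, $A$ and $A_{\rm fin}$ refer to $\mathtt{AKR}(R)$.

**Lemma 4** *The output costs at most $M(2Y+2A_{\rm fin})+\sum_i f_i\,\mu_R(s_i,t_i)$.*

Proof: Let $Y'$ be the value of $\mathtt{EXT}(R)$. The edges of $F$ are tight from time 0 in this run. By Lemma 3(b), each moat active at time $z$ thus contains the root of a final dead moat $X$ of $\mathtt{AKR}(R)$ with $2d_X>z$. Hence $Y'\le2A_{\rm fin}$.

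The cost of the output under $c$ exceeds its cost under $c'$ by at most $Mc(F)$. By Lemmas 2 and 3(a), it is at most

$$2M(Y-A_{\rm fin})+4MA_{\rm fin}+\sum_i f_i\,\mu_R(s_i,t_i).\qquad■$$

## 4 Analyzing the cost of the algorithm

In this section all moats are those of $\mathtt{AKR}(R)$, and copies of a pair count as different pairs. The *degree* of a moat is the number of pairs of $R$ that it separates. Write $Y=Y_1+Y_2$, where $Y_1$ is the contribution of moats of degree one, and $Y_2$ that of moats of degree at least two.

**Lemma 5** $M\cdot\mathbb E[2Y_1+Y_2]\le2\lambda\cdot\mathtt{opt}$.

Proof: Fix an optimal solution with simple paths and edge flows $x_e$. Let $n_e$ be the number of pairs of $R$ whose optimal path uses $e$. Define $w(0)=0$, $w(1)=2$, and $w(n)=1$ for $n\ge2$.

Every active moat cuts an edge $e$ with $n_e\ge1$. Suppose that the moat has degree one. Then either $n_e=1$, or $e$ is used by a pair that the moat does not separate. In the latter case the moat cuts a second edge on the path of that pair.

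So the sum of $w(n_e)$ over the edges cut by an active moat is at least 1, and it is at least 2 if the moat has degree one. Since loads are bounded by costs,

$$2Y_1+Y_2\le\sum_e c_e\,w(n_e).$$

The variable $n_e$ is Poisson with mean $m=\lambda x_e/M$, so $\mathbb E\,w(n_e)=1-e^{-m}+me^{-m}$. This expression is at most $2m$. Its maximum, attained at $m=2$, is $1+e^{-2}=2\lambda$. Therefore $M\cdot\mathbb E\,w(n_e)\le2\lambda\min\{x_e,M\}$. ■

For $p=(s,t)\in R$, let $R-p$ be $R$ with this one copy removed, and write $\mu_{R-p}(p)$ for $\mu_{R-p}(s,t)$. Define

$$\Phi(R)=2Y+2A_{\rm fin}+\frac1\lambda\sum_{p\in R}\mu_{R-p}(p).$$

**Lemma 6** *The expected cost of the output is at most $M\cdot\mathbb E\,\Phi(R)$.*

Proof: A Poisson variable $N$ with mean $m$ satisfies $\mathbb E[N\varphi(N-1)]=m\,\mathbb E[\varphi(N)]$ for every nonnegative function $\varphi$. Apply this to the number of copies of each pair, conditioning on the other numbers. We obtain

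$$\mathbb E\sum_{p\in R}\mu_{R-p}(p)=\frac\lambda M\sum_i f_i\,\mathbb E\,\mu_R(s_i,t_i).$$

Now use Lemma 4. ■

It remains to compare $\Phi(R)$ with $2Y_1+Y_2$ for each fixed $R$.

Let $p=(s,t)\in R$ have meeting time $\sigma$. For $z<\sigma$, let $S(z)$ and $T(z)$ be the moats of $s$ and $t$. We say that $s$ is *alone* at time $z$ if $S(z)$ has degree one. For $z\le\sigma$, let $L_s(z)$ be the total time in $[0,z)$ during which $s$ is alone. Define $L_t$ in the same way, and put $L_p=L_s(\sigma)+L_t(\sigma)$. Then

$$\sum_{p\in R}L_p=Y_1.\tag{2}$$

The following is our main technical lemma. It is proved in Section 5.2.

**Lemma 7** *Every $p\in R$ satisfies $\mu_{R-p}(p)\le2L_p$.*

### 4.1 The cost of the algorithm: A first bound

An active moat *belongs to* the smallest dead moat that contains it. A pair *closes* the dead moat $D$ if both its ends lie in $D$ and its meeting time is $d_D$.

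Every dead moat $D$ with $d_D>0$ is closed by some pair, because it contains a moat that was active just before $d_D$. A dead moat containing one end of this pair contains both, and therefore contains $D$. So at every time before $d_D$, the two ends lie in distinct active moats that belong to $D$. It follows that $2A\le Y$.

Together with Lemma 7 and (2), this gives

$$\Phi(R)\le\Big(3+\frac2\lambda\Big)Y_1+3Y_2\le\frac12\Big(3+\frac2\lambda\Big)(2Y_1+Y_2).$$

By Lemmas 5 and 6, the approximation ratio is at most $2+3\lambda<3.71$.

### 4.2 The cost of the algorithm: The full bound

The estimate $2A\le Y$ can be sharpened for dead moats closed by two or more pairs. For the others, we sharpen Lemma 7 instead.

Call a dead moat $D$ *simple* if $d_D>0$ and exactly one pair $p=(s,t)$ closes it. In this case $\sigma=d_D$. Just before $\sigma$, the only active moats inside $D$ are those of $s$ and $t$, and both have degree one.

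Let $\alpha_s$ be the last time in $(0,\sigma)$ at which the moat of $s$ merges with another moat that was active just before that time. If there is no such time, put $\alpha_s=0$. Define $\alpha_t$ likewise, and let $\alpha_D=\alpha_s+\alpha_t$. Absorbing a dead moat does not change the set of separated pairs. Hence

$$\text{$s$ is alone throughout $[\alpha_s,\sigma)$, and $t$ is alone throughout $[\alpha_t,\sigma)$.}\tag{3}$$

The next lemma is proved in Section 5.3.

**Lemma 8** *Let $D$ be a simple dead moat, closed by $p$. There is a family $\mathcal X_D$ of non-final dead moats such that $D$ is the smallest dead moat properly containing each member, and*

$$\mu_{R-p}(p)\le2L_p-2\Big(d_D-\alpha_D-\sum_{X\in\mathcal X_D}d_X\Big).$$

Let $Y_1(D)$ and $Y_2(D)$ be the parts of $Y_1$ and $Y_2$ contributed by moats that belong to $D$.

**Lemma 9** *For every dead moat $D$,*

$$\tfrac12Y_1(D)+Y_2(D)\ \ge\ \begin{cases}d_D+\alpha_D&\text{if $D$ is simple,}\\ 2d_D&\text{otherwise.}\end{cases}$$

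Proof: Assume $d_D>0$. The left side is the integral over time of the sum of $\frac12\min\{\text{degree},2\}$ over the active moats belonging to $D$.

Suppose that at time $z$ we find $n$ pairs, each with its ends in distinct moats belonging to $D$. Suppose also that no moat contains more than two of the $2n$ ends. A moat containing $j$ of these ends has degree at least $j$, so the integrand at time $z$ is at least $n$.

If $D$ is not simple, two closing pairs serve at all times $z<d_D$.

Now let $D$ be simple, closed by $p=(s,t)$. If $\alpha_s>0$, an active moat absorbed by the moat of $s$ at time $\alpha_s$ separated some pair $p_s\ne p$. By (3), both ends of $p_s$ lie in $S(\alpha_s)$, so its meeting time is $\alpha_s$. Any dead moat containing an end of $p_s$ thus contains $s$, and hence contains $D$. Before time $\alpha_s$, the two moats of the ends of $p_s$ therefore belong to $D$.

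Define $p_t$ symmetrically if $\alpha_t>0$. At time $z<d_D$, use $p$, together with $p_s$ if $z<\alpha_s$ and $p_t$ if $z<\alpha_t$. No moat at that time contains both an end of $p_s$ and an end of $p_t$, since $s$ and $t$ have not yet met. So no moat contains more than two of the ends. Integration gives $d_D+\alpha_s+\alpha_t$. ■

We can now prove the main result.

**Theorem 1** *There is a randomized polynomial-time algorithm for MROB whose solution has expected cost at most $3.42\cdot\mathtt{opt}$.*

Proof: If $p$ closes a simple dead moat $D$, average Lemmas 7 and 8 with weights $1-\lambda/2$ and $\lambda/2$. This gives

$$\frac1\lambda\,\mu_{R-p}(p)\le\frac2\lambda L_p-(d_D-\alpha_D)+\sum_{X\in\mathcal X_D}d_X.$$

For all other pairs use Lemma 7. The families $\mathcal X_D$ are pairwise disjoint and contain no final dead moat. Their death times therefore sum to at most $A-A_{\rm fin}$. Using (2), $A_{\rm fin}\le A$ and Lemma 9, we get

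$$\begin{aligned}\Phi(R)&\le2Y+\frac2\lambda Y_1+2A-\sum_{D\text{ simple}}(d_D-\alpha_D)\\&\le2Y+\frac2\lambda Y_1+\frac12Y_1+Y_2\\&=\Big(\frac52+\frac2\lambda\Big)Y_1+3Y_2.\end{aligned}$$

Since $\lambda<4/7$, the coefficient of $Y_1$ exceeds 6. Hence $\Phi(R)\le\frac12(\frac52+\frac2\lambda)(2Y_1+Y_2)$. By Lemmas 5 and 6, the expected cost is at most

$$\Big(2+\frac52\lambda\Big)\mathtt{opt}=\frac{13+5e^{-2}}4\,\mathtt{opt}\le3.4192\cdot\mathtt{opt}.$$

It remains to discuss the implementation. Each run has $O(|V|)$ event times. Each is computed from earlier values by additions, subtractions and at most one halving, so all numbers have polynomial size.

The runs depend only on which pairs occur in $R$. Pair $i$ occurs independently with probability $1-e^{-\lambda f_i/M}$. Let $K=\max\{1,\sum_i f_i/M\}$, and approximate each probability by a binary fraction within $10^{-4}/(kK)$. This takes polynomial time and changes the distribution by at most $10^{-4}/K$ in total variation.

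Routing all pairs on shortest paths costs at most $K\cdot\mathtt{opt}$, because $\min\{x,M\}\ge x/K$ for every possible edge flow $x$. Return the cheaper of this routing and the algorithm's output. The rounding then adds at most $10^{-4}\,\mathtt{opt}$ to the bound on the expected cost. ■

## 5 Bounding the distance of an omitted pair

Fix $p=(s,t)\in R$ with meeting time $\sigma$, and put $R^0=R-p$. If $\sigma=0$, a path of cost zero joins $s$ and $t$, and there is nothing to prove. So assume $\sigma>0$.

We compare three runs: $\mathtt{AKR}(R)$ with radii $r$, $\mathtt{AKR}(R^0)$ with radii $r^0$, and $\mathtt{EXT}(R^0)$ with radii $r'$. The moats of the last run are called *extended moats*, and its active vertices are called *$\mathtt{EXT}$-active*.

Throughout this section, $\mu$ and $\mathtt{idle}$ refer to $\mathtt{EXT}(R^0)$. The merge forest is that of $\mathtt{AKR}(R)$, and $P$ is its $s,t$-path. By monotonicity, $r^0\le r'$, and every moat of $\mathtt{AKR}(R^0)$ lies in an extended moat at the same time.

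### 5.1 Observations: Comparing the runs

**Lemma 10** *For $z<\sigma$ we have $r^0_v(z)\le r_v(z)$ for all $v$, with equality outside $S(z)\cup T(z)$. The sets $S(z)$ and $T(z)$ are unions of moats of $\mathtt{AKR}(R^0)$. Every other moat of $\mathtt{AKR}(R)$ at time $z$ is also a moat of $\mathtt{AKR}(R^0)$, and is active in both runs or in neither.*

Proof: Suppose that the assertion about radii holds at time $z$. Then every edge tight in $\mathtt{AKR}(R^0)$ is tight in $\mathtt{AKR}(R)$. The converse holds for edges with both ends outside $S(z)\cup T(z)$. This gives the assertions about moats, since a set avoiding $s$ and $t$ does not separate $p$.

Radii outside $S(z)\cup T(z)$ thus grow at equal rates in the two runs. Those inside grow at unit rate in $\mathtt{AKR}(R)$. So the assertion about radii persists until the next event in either run, and the lemma follows by induction. ■

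Let $W$ be the moat of $\mathtt{AKR}(R)$ containing $s$ and $t$ at time $\sigma$. For $v\in W$, define the following quantities in $\mathtt{AKR}(R)$.

- $\theta(v)$ is the first time at which $v$ shares a moat with $s$ or $t$.
- $a(v)$ is the supremum of the times $z<\theta(v)$ at which $v$ is active, or 0 if there are none.
- $\rho_v=r_v(\theta(v))$.

Thus $a(v)\le\theta(v)\le\sigma$. By Lemma 10, $\rho_v=r_v(a(v))=r^0_v(a(v))$. Consequently

$$\rho_v\le r'_v(b)\qquad\text{for all }b\ge a(v).\tag{4}$$

Suppose that $a(v)>0$. Just before time $a(v)$, the moat of $v$ is an active moat of $\mathtt{AKR}(R^0)$. It therefore contains a vertex whose age in that run is at least $a(v)$. Lifetimes in $\mathtt{EXT}(R^0)$ are doubled, so

$$v\text{ is $\mathtt{EXT}$-active throughout }[a(v),2a(v)).\tag{5}$$

For a merge edge $e=vw$ inside $W$, let $g_e$ be the part of its load contributed by the moats $S(z)$ and $T(z)$ for $z<\sigma$. The total load of $e$ equals $c_e$, and moats avoiding $s$ and $t$ contribute at most $\rho_v+\rho_w$. Hence

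$$c_e\le\rho_v+\rho_w+g_e.\tag{6}$$

Write $g(Q)=\sum_{e\in Q}g_e$ for a path $Q$ in the merge forest. Since $S(z)$ spans a subtree, it cuts at most one edge of any such path that ends at $s$. Therefore, for $\tau<\sigma$,

$$g(Q)\le\tau\qquad\text{if $Q$ ends at $s$ and lies in $S(\tau)$.}\tag{7}$$

Let $x$ precede $y$ on $P$, and let $P[x,y]$ be the subpath between them. The moat $S(z)$ cuts an edge of this subpath only if it contains $x$, and $T(z)$ does so only if it contains $y$. Hence

$$g(P[x,y])\le(\sigma-\theta(x))+(\sigma-\theta(y)).\tag{8}$$

The next lemma says that the extra growth in $\mathtt{EXT}(R^0)$ can replace the growth caused by $p$.

**Lemma 11** *Let $Q$ be an $x,v$-path of the merge forest inside $W$, and let $b\ge0$. Suppose that $a(u)\le b$ for every vertex $u$ of $Q$, and that $x$ is $\mathtt{EXT}$-active throughout $[b,2b)$. Then:*

*(a) $g(Q)+r'_v(2b)-\rho_v\ge b$.*

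*(b) If $g(Q)\le b$, then $x$ and $v$ share an extended moat at time $2b$.*

Proof: Define the *gap* of an edge $uw$ at time $z$ as $c_{uw}-r'_u(z)-r'_w(z)$ if its ends lie in different extended moats, and as 0 otherwise. In the first case the gap is positive, because the edge is not tight and the costs in $\mathtt{EXT}(R^0)$ are at most $c$. Gaps never increase. By (4) and (6), the total gap of $Q$ at time $b$ is at most $g(Q)$.

At each time in $[b,2b)$, the active extended moat of $x$ either contains $v$ or cuts an edge of $Q$. In the first case $r'_v$ grows at unit rate. In the second case the total gap falls at rate at least one. Thus $b\le g(Q)+r'_v(2b)-r'_v(b)$, and (a) follows from (4).

If $x$ and $v$ are in different extended moats at time $2b$, then the second case occurred throughout and some gap is still positive. So $g(Q)>b$, which proves (b). ■

**Corollary 1** *If $s$ is not alone at time $\tau<\sigma$, then $s$ is $\mathtt{EXT}$-active at time $2\tau$. Consequently,*

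$$\mathtt{idle}_s(2b)\le2L_s(b)\qquad\text{for all }b\le\sigma.\tag{9}$$

*The same statements hold for $t$.*

Proof: The set $S(\tau)$ separates a pair of $R^0$. Let $x$ be the end of this pair in $S(\tau)$. By Lemma 10, the pair has not met by time $\tau$ in $\mathtt{AKR}(R^0)$. So the lifetime of $x$ in $\mathtt{EXT}(R^0)$ exceeds $2\tau$.

The $x,s$-path $Q$ in the merge forest lies in $S(\tau)$. All its vertices $u$ satisfy $a(u)\le\tau$, and $g(Q)\le\tau$ by (7). By Lemma 11(b), $s$ lies in the active extended moat of $x$ at time $2\tau$.

Thus $s$ can be idle at a time $2\tau<2\sigma$ only if it is alone at time $\tau$. This gives (9). ■

### 5.2 A bound for every pair

**Lemma 7** *Every $p\in R$ satisfies $\mu_{R-p}(p)\le2L_p$.*

Proof: If $s$ and $t$ share an extended moat at time $2\sigma$, the claim follows from (1) and (9). We therefore assume that they do not. We split $P$ into blocks, cross each block by links, and bound the length of the resulting route.

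**Blocks.** Choose a vertex $x$ of $P$ with largest $a(x)$, and let $U$ be its extended moat at time $2a(x)$. Form a *block* from the subpath between the first and the last vertex of $P$ in $U$. Recurse separately on the parts of $P$ before and after this block, each time considering only the vertices of the current part.

Let $B_0,\dots,B_q$ be the resulting blocks, in order from $s$ to $t$. Let $x_j$ and $U_j$ be the vertex and extended moat that defined $B_j$, and put $a_j=a(x_j)$. Both ends of $B_j$ lie in $U_j$, and every vertex $u$ of $B_j$ has $a(u)\le a_j$. In particular, $s\in U_0$ and $t\in U_q$. Our assumption implies $q\ge1$.

Consecutive moats $U_{j-1}$ and $U_j$ are disjoint. To see this, suppose that $B_j$ was formed first; the other case is symmetric. At that moment $B_{j-1}$ was contained in the current part. So $a_{j-1}\le a_j$ and $x_{j-1}\notin U_j$. It follows that $U_{j-1}$ lies in an extended moat at time $2a_j$ that is different from $U_j$.

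The same argument shows that $U_{j-1}$ and $U_j$ lie in different extended moats at time $\max\{2a_{j-1},2a_j\}$.

For $1\le j\le q$, let $e_j=v_jw_j$ be the edge of $P$ from $B_{j-1}$ to $B_j$. Define

$$o_j=c_{e_j}-r'_{v_j}(2a_{j-1})-r'_{w_j}(2a_j),\qquad O=\sum_{j=1}^q o_j,\qquad H=\sum_{j=1}^q(a_{j-1}+a_j).$$

Cross each block $B_j$ using (1) at time $2a_j$, and use the edges $e_j$ between blocks. We have

$$\mathtt{idle}_{v_j}(2a_{j-1})+c_{e_j}+\mathtt{idle}_{w_j}(2a_j)=o_j+2a_{j-1}+2a_j.$$

Summing over $j$ gives

$$\mu(s,t)\le\mathtt{idle}_s(2a_0)+\mathtt{idle}_t(2a_q)+O+2H.\tag{10}$$

**An upper bound on $O+H$.** By (5), Lemma 11(a) applies to the subpath from $x_{j-1}$ to $v_j$ with $b=a_{j-1}$. It also applies to the subpath from $x_j$ to $w_j$ with $b=a_j$. Together with (6), we obtain

$$\begin{aligned}g(P[x_{j-1},v_j])&\ge a_{j-1}-r'_{v_j}(2a_{j-1})+\rho_{v_j},\\ g_{e_j}&\ge c_{e_j}-\rho_{v_j}-\rho_{w_j},\\ g(P[w_j,x_j])&\ge a_j-r'_{w_j}(2a_j)+\rho_{w_j}.\end{aligned}$$

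Adding these gives $g(P[x_{j-1},x_j])\ge o_j+a_{j-1}+a_j$. Sum over $j$, and use (8) with $\theta(x_0)\ge a_0$ and $\theta(x_q)\ge a_q$. This yields

$$O+H\le(\sigma-a_0)+(\sigma-a_q).\tag{11}$$

**A lower bound on $O$.** Let $N_s$ be the total time in $[a_0,\sigma)$ during which $s$ is not alone. Let $N_t$ be the corresponding time for $t$ in $[a_q,\sigma)$. We claim that

$$O\ge2N_s+2N_t.\tag{12}$$

Let $\zeta_j$ be the first time at which $v_j$ and $w_j$ share an extended moat, or $\infty$ if they never do. We saw that $\zeta_j>\max\{2a_{j-1},2a_j\}$. Moreover, $r'_{v_j}+r'_{w_j}\le c_{e_j}$ until time $\zeta_j$. So the growth of $r'_{v_j}$ during $[2a_{j-1},\zeta_j)$ and the growth of $r'_{w_j}$ during $[2a_j,\zeta_j)$ together amount to at most $o_j$.

Now let $\tau$ be a time counted in $N_s$, and let $Z$ be the extended moat of $s$ at time $2\tau$. By Corollary 1, $Z$ is active. It contains $U_0$ but not $t$.

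Choose the least $j$ with $U_j\not\subseteq Z$, so that $1\le j\le q$. The moat $Z$ contains $U_{j-1}$, which is disjoint from $U_j$. Hence neither of $Z$ and $U_j$ contains the other, and they are disjoint. Thus $v_j\in Z$, $w_j\notin Z$, and $2\tau<\zeta_j$.

We also have $2\tau\ge2a_{j-1}$. For $j=1$ this holds by the choice of $\tau$. For $j\ge2$, the opposite inequality would give $Z\subseteq U_{j-1}$, although $Z$ contains the disjoint set $U_{j-2}$.

So for every $\tau$ counted in $N_s$, there is a $j$ such that $r'_{v_j}$ is growing at time $2\tau\in[2a_{j-1},\zeta_j)$. Symmetrically, for every $\tau$ counted in $N_t$, there is a $j$ such that $r'_{w_j}$ is growing at time $2\tau\in[2a_j,\zeta_j)$. The two sets of times $2\tau$ have measures $2N_s$ and $2N_t$. This proves (12).

**Conclusion.** Write $O+2H=2(O+H)-O$, and substitute (9), (11) and (12) into (10). We get

$$\begin{aligned}\mu(s,t)&\le2L_s(a_0)+2(\sigma-a_0-N_s)+2L_t(a_q)+2(\sigma-a_q-N_t)\\&=2L_s(\sigma)+2L_t(\sigma).\qquad■\end{aligned}$$

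### 5.3 A second bound for simple dead moats

**Lemma 8** *Let $D$ be a simple dead moat, closed by $p$. There is a family $\mathcal X_D$ of non-final dead moats such that $D$ is the smallest dead moat properly containing each member, and*

$$\mu_{R-p}(p)\le2L_p-2\Big(d_D-\alpha_D-\sum_{X\in\mathcal X_D}d_X\Big).$$

Proof: Here $D=W$ and $d_D=\sigma$. Call $v\in W$ *eager* if $a(v)=\theta(v)$. Equivalently, either $\theta(v)=0$, or $v$ is active in $\mathtt{AKR}(R)$ just before $\theta(v)$.

Since $D$ is simple, every eager vertex has $\theta(v)<\sigma$. It therefore lies in exactly one of $S(\theta(v))$ and $T(\theta(v))$. We call it *$s$-eager* or *$t$-eager* accordingly.

Let $x$ be the last $s$-eager vertex of $P$, and let $y$ be the first $t$-eager one. They exist because $s$ and $t$ are eager. The vertex $x$ precedes $y$, since $S(z)$ and $T(z)$ meet $P$ in disjoint initial and final segments. Also $\theta(x)\le\alpha_s$ and $\theta(y)\le\alpha_t$.

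**The two ends.** Put $b=\theta(x)=a(x)$. The path $P[s,x]$ lies in $S(b)$. By (5), (7) and Lemma 11(b), $s$ and $x$ share an extended moat at time $2b$. By (4) and (5), $\mathtt{idle}_x(2b)\le b-\rho_x$. Now (1) and (9), applied at both ends, give

$$\begin{aligned}\mu(s,x)&\le2L_s(\alpha_s)+\theta(x)-\rho_x,\\ \mu(y,t)&\le2L_t(\alpha_t)+\theta(y)-\rho_y.\end{aligned}\tag{13}$$

**The middle.** A vertex $v$ strictly between $x$ and $y$ is not eager. Just before $\theta(v)$, its moat in $\mathtt{AKR}(R)$ is therefore a dead moat $X$ that avoids $s$ and $t$. Let $\mathcal X_D$ be the family of these moats.

All vertices of one such $X$ have the same value of $\theta$, and none is eager. Since $X$ spans a subtree, it meets $P$ in a subpath lying strictly between $x$ and $y$. These subpaths partition the interior vertices of $P[x,y]$.

Each $X\in\mathcal X_D$ cuts an edge of $P$, so it is not final by Lemma 3(c). A dead moat properly containing $X$ contains $s$ or $t$. It then contains both, and hence contains $D$. Thus $\mathcal X_D$ has the two required properties.

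Let $u$ and $u'$ be the first and last vertices of $P$ in $X$. By Lemma 10, $X$ is a moat of $\mathtt{AKR}(R^0)$ at time $d_X$. So $u$ and $u'$ share an extended moat at that time. Since $a(u),a(u')\le d_X$, inequalities (1) and (4) give

$$\mu(u,u')\le2d_X-\rho_u-\rho_{u'}.$$

Apply this inside each $X$, and apply (6) to the remaining edges of $P[x,y]$. The terms $\rho$ of the interior vertices cancel. With (8) we obtain

$$\mu(x,y)\le\rho_x+\rho_y+(\sigma-\theta(x))+(\sigma-\theta(y))+2\sum_{X\in\mathcal X_D}d_X.$$

Adding (13) gives

$$\mu(s,t)\le2L_s(\alpha_s)+2L_t(\alpha_t)+2\sigma+2\sum_{X\in\mathcal X_D}d_X.$$

Finally, (3) shows that $L_s(\alpha_s)+L_t(\alpha_t)=L_p-2\sigma+\alpha_D$. Substituting this identity proves the lemma. ■
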